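# Gradient Descent on the Orthogonality Penalty: Long Steps, Short Steps, and Tight Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest way to handle an orthogonality constraint is to add the penalty $\frac\lambda4\|X^\top X-I_p\|^2$ to the objective. Accuracy requires a large $\lambda$, and gradient descent with a fixed step then slows down by a factor $\lambda$. This is a main argument for the landing algorithm. We ask how much of the slowdown remains when the step size may vary and nothing else is changed. We prove that the worst-case number of gradient steps needed to reach gradient norm $\epsilon$ is of order
$$\epsilon^{-2}\log\Big(2+\frac{\log\lambda}{\log(1/\epsilon)}\Big).$$
An explicit cyclic rule attains this bound, and no sequence of step sizes does better, even one chosen with full knowledge of the objective. In particular, for $\lambda\le\epsilon^{-2}$, alternating one long and one short step matches the iteration complexity of the landing algorithm. For general regular equality constraints, the corresponding tight bound is $\epsilon^{-2}\log\lambda$.

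## 1 Introduction

Given a smooth $f:\mathbb R^{n\times p}\to\mathbb R$, we wish to solve
$$\min f(X)\quad\text{s.t.}\quad X\in\mathrm{St}(p,n)=\{X:\ X^\top X=I_p\}.\tag{1}$$
A common shortcut, notably in deep learning, is to drop the constraint and minimize
$$g(X)=f(X)+\lambda\mathcal N(X),\qquad \mathcal N(X)=\tfrac14\|X^\top X-I_p\|^2,\tag{2}$$
by gradient descent:
$$X_{k+1}=X_k-t_k\nabla g(X_k).\tag{3}$$

Ablin, Vary, Gao and Absil (2023, Section 3.4) examine this shortcut for a linear $f$. They show that the minimizer of $g$ is at distance of order $1/\lambda$ from the solution of (1), and that the condition number there grows linearly in $\lambda$. With a fixed step size, the number of iterations is therefore proportional to $\lambda$. Their landing algorithm avoids the trade-off by replacing $\nabla f$ with a direction orthogonal to $\nabla\mathcal N$. It reaches accuracy $\epsilon$ in $O(\epsilon^{-2})$ iterations.

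Is it necessary to change the direction? We keep (2) and (3) as they are, and determine the cost of a large $\lambda$ under the best choice of the scalars $t_k$. With the constants of $f$ normalized to one, the worst-case number of iterations needed to reach $\|\nabla g\|\le\epsilon$ near the manifold is
$$\Theta\big(\epsilon^{-2}\log(2+R)\big),\qquad R=\frac{\log\lambda}{\log(1/\epsilon)}.\tag{4}$$
Thus a large penalty never costs more than a factor $\log\log\lambda$. It costs only a constant factor when $\lambda$ is polynomial in $1/\epsilon$.

The argument proceeds as follows.

- Section 2 analyzes a cycle made of one long step and several steps of size $1/(2\lambda)$. Such a cycle satisfies a descent inequality that does not involve $\lambda$.
- Section 3 proves the upper bound in (4) and revisits the linear example. It also treats stochastic gradients, and general equality constraints, for which we obtain $O(\epsilon^{-2}\log\lambda)$.
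- Section 4 proves that both deterministic bounds are optimal among all step-size sequences. It also shows that descent along line segments costs at least $\lambda^{1/3}$, whatever the directions.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. The symmetric and skew-symmetric parts of a matrix are $\mathrm{sym}$ and $\mathrm{skew}$. Following Ablin et al. (2023), $\mathrm{grad}f(X)=\mathrm{skew}(\nabla f(X)X^\top)X$. Throughout, $0<\epsilon\le1/2$.

### 1.1 Prior Work on Penalties and Step Sizes

#### 1.1.1 Quadratic penalty methods

The usual bound for smooth functions gives $O(\lambda\epsilon^{-2})$ iterations for (3). This is $O(\epsilon^{-3})$ when the constraint violation must also be $O(\epsilon)$. For regular nonconvex constraints, Lin, Ma and Xu (2022) obtain $\epsilon^{-3}$ up to logarithms with a proximal penalty method; see Goyens and Grapiglia (2026) for a recent analysis of the classical method. El Bourkhissi and Necoara (2024) obtain $O(\epsilon^{-5/2})$ iterations by solving linearized penalty subproblems. Our bounds give $O(\epsilon^{-2})$ for orthogonality and $O(\epsilon^{-2}\log(1/\epsilon))$ for general regular equality constraints, with gradient steps alone.

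#### 1.1.2 Long and short steps

The Hessian of a penalty function has two clusters of eigenvalues, which Luenberger (1971) exploited locally with conjugate gradients. Goujaud et al. (2022) study cyclic step sizes for such spectra.

The closest earlier work is by Kelner et al. (2022), from whom we take the interleaving of big and little steps. They treat sums of strongly convex functions on fixed orthogonal subspaces, and show that a logarithmic dependence on the ratio of scales is sufficient and necessary. Davis, Drusvyatskiy and Jiang (2024) combine short steps with long Polyak steps to obtain local convergence under quartic growth.

Our problem is nonconvex, its stiff subspace rotates along the trajectory, and we start from any feasible point. The factor $\log(2+R)$ comes from the curvature of the constraint and is invisible in a quadratic model.

### 1.2 Infeasible Methods

The methods of Gao, Liu and Yuan (2019), Xiao and Liu (2021), Ablin and Peyré (2022) and Ablin et al. (2023) avoid a diverging penalty by modifying the direction or the function. Schechtman et al. (2023) do so for general constraints.

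On the penalty term alone, a step of size $1/(2\lambda)$ is the Newton–Schulz iteration (Björck and Bowie, 1971). Corrections of this kind replace retractions in Cisse et al. (2017), Javaloy and Vergari (2026), and Su and Huang (2026). These methods access $\nabla f$ and the constraint separately, whereas (3) sees only $\nabla g$.

## 2 Geometry of the Penalized Function and of a Cycle of Steps

We describe the constraint abstractly, so that one argument covers both settings. Let $c$ be a $C^1$ map between Euclidean spaces, with derivative $J(x)$, and let
$$g=f+\lambda\|c\|^2,\qquad \nabla g=\nabla f+2\lambda J^*c .$$

**Assumption 1.** There are $\zeta>0$ and $L_c,\omega\ge0$ with $\omega+L_c\zeta<1$ such that, for all $x,x'$ in the *safe region* $\mathcal U=\{\|c\|\le\zeta\}$,
$$\|J(x)-J(x')\|_2\le L_c\|x-x'\|,\qquad \|J(x)J(x)^*-I\|_2\le\omega+L_c\|c(x)\|.$$

Every constraint whose Jacobian is bounded, Lipschitz and uniformly surjective on such a region satisfies this assumption, after rescaling $c$ and reducing $\zeta$.

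For orthogonality, take $c(X)=\frac12(X^\top X-I_p)$, with values in the symmetric matrices. Then $\|c\|^2=\mathcal N$ and
$$J[Z]=\mathrm{sym}(X^\top Z),\qquad J^*[S]=XS,\qquad JJ^*[S]=S+2\,\mathrm{sym}(c(X)S).$$
Assumption 1 holds with $\zeta=1/4$, $L_c=2$ and $\omega=0$, and $\mathcal U=\{\|X^\top X-I_p\|\le1/2\}$. The equality $\omega=0$ says that the penalty is equally stiff in all normal directions.

**Assumption 2.** On $\mathcal U$, the gradient $\nabla f$ is $1$-Lipschitz and has norm at most $1$. The initial point satisfies $c(x_0)=0$, and $\delta=f(x_0)-\inf_{\mathcal U}f$ is finite.

The value $1$ is a normalization. If both bounds equal $L$, replace $f,\lambda,\epsilon$ by $f/L,\lambda/L,\epsilon/L$. All unspecified constants below depend only on $(\zeta,L_c,\omega)$. For orthogonality they are absolute, hence independent of $n$ and $p$.

We call $x$ **$\epsilon$-critical** if $x\in\mathcal U$ and $\|\nabla g(x)\|\le\epsilon$. For orthogonality, $\mathrm{skew}(\nabla g\,X^\top)=\mathrm{skew}(\nabla f\,X^\top)$, and the squared singular values of $X\in\mathcal U$ lie in $[\frac12,\frac32]$. An $\epsilon$-critical point therefore satisfies
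$$\|\mathrm{grad}f(X)\|\le\tfrac32\epsilon,\qquad\|X^\top X-I_p\|\le3/\lambda.\tag{5}$$

### 2.1 The Effect of One Step

Let $\Pi=J^*(JJ^*)^{-1}J$ be the projector on the normal directions, and set
$$d=\|\nabla g\|,\qquad s=\|\Pi\nabla g\|,\qquad \gamma=\|(I-\Pi)\nabla g\|=\|(I-\Pi)\nabla f\|.$$
Then $d^2=s^2+\gamma^2$ and $\gamma\le1$. The function $g$ has a narrow valley along the constraint set, and $s/\lambda$ measures the distance to its floor. The algorithms compute only $d$. We call a step *short* if its size is $1/(2\lambda)$. Proofs are collected in the appendix.

**Lemma 1.** There is $C_0\ge1$ such that, for $\lambda\ge1$ and $x,x'\in\mathcal U$:

(a) $|\gamma(x)-\gamma(x')|\le C_0\|x-x'\|$.

(b) $\lambda\|c(x)\|\le C_0(1+s(x))$ and $\lambda\|c(x)-c(x')\|\le C_0(s(x)+s(x')+\|x-x'\|)$.

Suppose in addition that $[x,x']\subset\mathcal U$. Write $\ell=\|x'-x\|$, $s=s(x)$ and $\gamma=\gamma(x)$.

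(c) If $x'=x-t\nabla g(x)$ with $t\ge1/(2\lambda)$, then $s(x')\le C_0(\lambda ts+\lambda\ell^2+\ell)$.

(d) If that step is short, then $s(x')\le\omega s+C_0(s^2+s+\gamma)/\lambda$.

(e) If $s\le1$, then $g(x')\le g(x)+\langle\nabla g(x),x'-x\rangle+C_0\ell^2+\lambda\|c(x')-c(x)\|^2$.

### 2.2 A Descent Lemma for Cycles

A **$(t,q)$-cycle** consists of one gradient step of size $t$, called the *long step*, followed by $q-1$ short steps.

The following picture guides the analysis when $\omega=0$. A long step of length $\ell=td$ leaves the curved valley by about $\ell^2$. Each short step roughly squares this distance, which ends near $\ell^{2^q}$. The next long step multiplies it by $t\lambda$. The cycle can thus be repeated if $t\lambda\ell^{2^q}\lesssim\ell^2$, that is, if
$$\lambda\,\ell^{\,2^q-1}\lesssim d .$$
The next lemma supplies the actual estimates. Put $\bar\omega=(1+\omega)/2$.

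**Lemma 2 (One cycle).** There are $\beta_0\in(0,\frac12]$ and $C_1\ge6C_0$ with the following property. Let $x\in\mathcal U$, $d=d(x)>0$ and $q\ge2$, and assume
$$s(x)\le\beta d\ \text{ with }\ \beta\le\beta_0,\qquad \frac{q}{\beta_0\lambda}\le t\le\beta_0 .$$
Put $\ell=td$ and $h=C_0\ell(\beta+\ell+1/\lambda)$. Then $h\le d\le2$, the $(t,q)$-cycle from $x$ stays in $\mathcal U$, and its end point $x'$ satisfies:

(i) $d(x')\ge d/2$.

(ii) $s(x')\le\lambda\bar\omega^{q-1}h+C_1d/\lambda$.

(iii) If $\omega=0$, then $s(x')\le\lambda(2C_0h)^{2^{q-1}}+C_1(h+d/\lambda)$.

(iv) If $s(x')\le d$, then $g(x')\le g(x)-\frac12td^2$.

A feasible point is generally not on the valley floor, so we begin with a **warm-up**. Starting at $x_0$, take short steps, and stop after the first one for which $d(x_{k+1})>\theta\,d(x_k)$.

**Lemma 3 (Warm-up).** There is $\theta\in(0,1)$, equal to $1/2$ when $\omega=0$, such that the following holds for all sufficiently large $\lambda$. The warm-up stays in $\mathcal U$ and never increases $g$. If it stops at $x$, then $s(x)\le\beta_0d(x)$. When $\omega=0$, we also have $s(x)\le6C_0d(x)/\lambda$.

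Since $d(x_0)\le1$, the warm-up either stops or reaches an $\epsilon$-critical point within $\lceil\log\epsilon/\log\theta\rceil$ steps.

## 3 A Family of Step-Size Rules, and their Convergence

### 3.1 Cyclic Gradient Descent on the Orthogonality Penalty

**Proposition 4.** There are absolute constants $\alpha,\lambda_0>0$ with the following property. Consider (2) with $\lambda\ge\lambda_0$. Let $q$ be an integer with $2\le q\le\log_2\lambda$, and put $r=2^q-1$. After the warm-up, run $(t,q)$-cycles, choosing at the start $X$ of each cycle any $t$ with
$$\frac\alpha2\lambda^{-1/r}\ \le\ t\ \le\ t^*(X):=\alpha\min\Big\{1,\ \big(\lambda\|\nabla g(X)\|^{r-1}\big)^{-1/r}\Big\}.\tag{6}$$
This interval is never empty, all iterates lie in $\mathcal U$, and each cycle decreases $g$ by at least $\frac t2\|\nabla g(X)\|^2$. With $t=t^*$, an $\epsilon$-critical point is reached within
$$\Big\lceil\log_2\frac1\epsilon\Big\rceil+\frac{2q\delta}{\alpha}\Big(\epsilon^{-2}+\lambda^{1/r}\epsilon^{-1-1/r}\Big)\tag{7}$$
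gradient steps.

The left end of (6) gives a fixed periodic schedule, which needs $O(q\delta\lambda^{1/r}\epsilon^{-2})$ steps after the warm-up. With periods $2,3,4,\dots$, the factor $\lambda$ of a constant step becomes $\lambda^{1/3},\lambda^{1/7},\lambda^{1/15},\dots$ The right end gives our main upper bound.

**Corollary 5.** With $t=t^*$ and $q=\lceil\log_2(2+R)\rceil$, an $\epsilon$-critical point is reached within
$$O\big(\delta\,\epsilon^{-2}\log(2+R)+\log(1/\epsilon)\big)$$
gradient steps.

For $\lambda_0\le\lambda\le\epsilon^{-2}$ we get $q=2$. By (5), alternating a long and a short step with $\lambda=\epsilon^{-2}$ gives
$$\|\mathrm{grad}f(X)\|\le\tfrac32\epsilon,\qquad\|X^\top X-I_p\|\le3\epsilon^2$$
after $O(\epsilon^{-2})$ iterations. This is the iteration count of the landing algorithm and of Riemannian gradient descent.

### 3.2 The Linear Problem Revisited

For $f(X)=\langle M,X\rangle$, Ablin et al. (2023) find that a fixed step needs a number of iterations proportional to $\lambda\log(1/\epsilon)$ near the minimizer.

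**Proposition 6.** Let $\|M\|\le1$, let $\sigma>0$ be the smallest singular value of $M$, and let $X^*$ minimize $g$. Suppose $g(X_0)-g(X^*)\le\sigma/8$. Then the method of Proposition 4 with $t=t^*$ reaches $\|X-X^*\|\le\epsilon$ within
$$O\Big(q\big(\sigma^{-1}\log(1/\epsilon)+(\lambda/\sigma)^{1/r}\big)\Big)$$
steps.

Taking the smallest $q$ with $r\ge\log_2\lambda$ gives $O(\sigma^{-1}\log\log\lambda\cdot\log(1/\epsilon))$.

### 3.3 Stochastic Gradient Descent

Noise already forces small steps, so a stochastic method can use short steps only. The next observation is close to the analyses of Newton–Schulz corrections cited in Section 1.2. We include it to complete the comparison.

**Proposition 7.** Let $f=\frac1N\sum_if_i$ with $\|\nabla f_i\|\le1$ on $\mathcal U$. For $\lambda$ larger than an absolute constant and $\eta=1/(2\lambda)$, iterate
$$X_{k+1}=X_k-\eta\nabla(f_{i_k}+\lambda\mathcal N)(X_k)$$
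with independent uniform indices $i_k$. Then $\|X_k^\top X_k-I_p\|\le3\eta$ for every $k$ and every realization, and
$$\frac1K\sum_{k<K}\mathbb E\|\mathrm{grad}f(X_k)\|^2\le\frac\delta{\eta K}+O(\eta).$$

The choice $\lambda=\sqrt K$ gives the $O(K^{-1/2})$ rate of landing SGD, with $\mathcal N(X_k)=O(1/K)$ along the whole run.

### 3.4 General Equality Constraints

When $\omega>0$, a short step reduces the distance to the valley floor only by a constant factor, so the cycles must be longer.

**Proposition 8.** Under Assumptions 1 and 2, let $\lambda$ be sufficiently large. After the warm-up, run $(\beta_0,q)$-cycles with $q=1+\lceil2\log\lambda/\log(1/\bar\omega)\rceil$. All iterates lie in $\mathcal U$, and an $\epsilon$-critical point is reached within
$$O\big(\delta\,\epsilon^{-2}\log\lambda+\log(1/\epsilon)\big)$$
steps.

By Lemma 1(b), this point has $\|c\|=O(1/\lambda)$. Taking $\lambda$ of order $1/\epsilon$ gives an $\epsilon$-approximate KKT point, with multiplier $2\lambda c(x)$, in $O(\epsilon^{-2}\log(1/\epsilon))$ steps.

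### 3.5 Computational Cost

A step on (2) uses one gradient of $f$ and two matrix products. A cycle with $q=2$ therefore uses two gradients and four products. One landing step uses one gradient and four products. Evaluating $t^*$ requires only a norm.

## 4 Lower Bounds

In Sections 4.1 and 4.2 the instance is fixed first. The step sizes are then arbitrary real numbers, and may depend on the whole instance.

### 4.1 The Orthogonality Penalty

Ablin and Peyré (2022, Proposition 3) observe that no retraction is polynomial. Part (i) below is a quantitative form of this obstruction on the circle. Part (ii) is a classical consequence of the properties of the Mahler measure. For a polynomial $u$, write $\|u\|_{\mathbb D}=\max\{|u(a)|:a\in\mathbb C,\ |a|\le1\}$.

**Lemma 9.** (i) Let $y,z$ be real polynomials of degree at most $D$, where $D\ge1$, with $y(0)=1$ and $z(0)=0$. If $\max_{[0,1]}|z|\ge h$ for some $h\in(0,1]$, then
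$$\|y^2+z^2-1\|_{\mathbb D}\ge\big(h/(2D)\big)^{2D}.$$

(ii) If $u,v$ are polynomials and $v(0)=1$, then $\|u\|_{\mathbb D}\le2^{\deg u}\|uv\|_{\mathbb D}$.

Our hard instance sets about $\epsilon^{-2}$ blocks of columns in motion, one after another. After $m$ steps, the columns of a block lie on a polynomial curve of degree at most $3^m$. For small $m$, Lemma 9 shows that such a curve cannot both move and remain very close to the circle. Its constraint violation then rules out the long step needed to move the next block.

**Proposition 10.** Let $\epsilon\le10^{-5}$ and $\lambda\ge81$. There are $p=O(\epsilon^{-2}(1+\sqrt R))$, $n=2p$, a smooth $f$ and a point $X_0$ satisfying Assumption 2 with $\delta\le1$, such that the following holds. For every real sequence $(t_k)$, if the iterate $X_K$ of (3) is $\epsilon$-critical, then
$$K=\Omega\big(\epsilon^{-2}\log(2+R)\big).$$

Together with Corollary 5, this proves (4).

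### 4.2 General Equality Constraints

The logarithm in Proposition 8 is necessary already for well-conditioned linear constraints.

**Proposition 11.** Let $\epsilon\le10^{-5}$ and $\lambda\ge81$. There are a linear $c$ satisfying Assumption 1 with $(\zeta,L_c,\omega)=(\frac14,0,\frac12)$, and $f,x_0$ satisfying Assumption 2 with $\delta\le1$, such that every real sequence of step sizes needs $\Omega(\epsilon^{-2}\log\lambda)$ steps to reach an $\epsilon$-critical point.

### 4.3 Comparison to Line Search

The last bound covers any method that stops at or before the first local minimum on each search line, including Newton's method with such a line search. Jarre (2013) uses the same restriction to prove slow progress along another curved valley.

**Proposition 12.** Let $f$ in (2) be linear, and suppose that $g$ is nonincreasing along each segment from $X_k$ to $X_{k+1}$. Then
$$256\,K^3\big(g(X_0)-g(X_K)\big)\ge\lambda\|X_K-X_0\|_2^4 .$$

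For a feasible $X_0$, the gap $g(X_0)-\min g$ is bounded uniformly in $\lambda\ge1$. Such methods therefore need $\Omega(\lambda^{1/3})$ steps to travel a fixed distance.

## Conclusion

For gradient descent, the linear cost of a large penalty parameter is a consequence of the fixed step size. With the best step sizes, the overhead is of order $\log(2+\log\lambda/\log(1/\epsilon))$ for orthogonality and $\log\lambda$ for general regular constraints.

These are worst-case results in exact arithmetic. The constants are not optimized, and we report no experiments. The landing algorithm keeps a practical advantage, since it converges to the manifold with a fixed $\lambda$, whereas the penalty must be chosen from the desired tolerance. We have not determined whether the exponent $1/(2^q-1)$ is optimal for each fixed period $q$.

## Appendix A. Proofs

On $\mathcal U$, the eigenvalues of $JJ^*$ lie in $[1-\omega-L_c\zeta,\ 1+\omega+L_c\zeta]\subset(0,2)$. Hence $J$, $(JJ^*)^{-1}$ and $\Pi$ are bounded and Lipschitz on $\mathcal U$. Since $\|J\|_2\le\sqrt2$ there, continuity along rays gives
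$$\|c(x)\|\le\zeta/2\quad\Longrightarrow\quad\text{the ball of radius }\zeta/4\text{ around }x\text{ lies in }\mathcal U.\tag{8}$$

### A.1 Proof of Lemma 1

The map $(I-\Pi)\nabla f$ is Lipschitz, which gives (a). For (b), write
$$2\lambda c=(JJ^*)^{-1}J\,\Pi\nabla g-(JJ^*)^{-1}J\,\nabla f .$$
The first term is $O(s)$, and the second is bounded and Lipschitz.

For (c) and (d), let $G=\nabla g(x)$ and $J=J(x)$. Since $t\ge1/(2\lambda)$, we have $s\le\|G\|\le2\lambda\ell$. Now
$$\nabla g(x')-G=\nabla f(x')-\nabla f(x)+2\lambda(J(x')-J)^*c(x)+2\lambda J(x')^*(c(x')-c(x)).$$
The difference of the gradients of $f$ is $O(\ell)$. By (b), the next term is $O((1+s)\ell)=O(\ell+\lambda\ell^2)$. The last term equals $-2\lambda tJ^*JG+O(\lambda\ell^2)$. Therefore
$$\nabla g(x')=V+O(\ell+\lambda\ell^2),\qquad V=(I-2\lambda tJ^*J)G.$$
We have $\|V\|\le6\lambda\ell$ and $\|\Pi(x')-\Pi(x)\|_2=O(\ell)$. Moreover, $J^*J$ commutes with $\Pi(x)$, and on the range of $\Pi(x)$ it has the eigenvalues of $JJ^*$. It follows that
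$$s(x')\le\|I-2\lambda tJJ^*\|_2\,s+O(\ell+\lambda\ell^2).$$
The operator norm is at most $4\lambda t$, which proves (c). For a short step it is at most $\omega+O((1+s)/\lambda)$, by Assumption 1 and (b). In that case we also have $\ell\le(\gamma+s)/\lambda$ and $\lambda\ell^2\le(\gamma+s^2)/\lambda$. This proves (d).

Finally,
$$g(x')-g(x)=f(x')-f(x)+2\lambda\langle c(x),c(x')-c(x)\rangle+\lambda\|c(x')-c(x)\|^2 .$$
Linearize $f(x')-f(x)$ and the inner product. This gives $\langle\nabla g(x),x'-x\rangle$, with an error of at most $(\frac12+L_c\lambda\|c(x)\|)\ell^2$. By (b), the error is $O(\ell^2)$ when $s\le1$. This proves (e). ∎

### A.2 Proof of Lemma 2

We take $\beta_0$ small enough, in terms of $C_0,\zeta,\omega$, for each inequality below. The hypotheses give
$$\frac1\lambda\le\beta_0^2,\quad \gamma(x)\ge\tfrac34d,\quad d\le2,\quad s(x)\le1,\quad\ell\le2\beta_0,\quad h\le4C_0\beta_0\ell\le d,\quad\frac{qd}\lambda\le\beta_0\ell .$$
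By Lemma 1(b) and (8), the ball $B$ of radius $2\ell$ around $x$ lies in $\mathcal U$. By Lemma 1(a), $d/2\le\gamma\le2d$ on $B$.

Let $z_1=x-t\nabla g(x)$, let $z_2,\dots,z_q=x'$ be the following iterates, and put $e_j=s(z_j)/\lambda$. With $A=2C_0/(1-\bar\omega)$, we claim that
$$\|z_j-z_1\|\le\ell/4,\qquad e_j\le\bar\omega^{j-1}h+Ad/\lambda^2\qquad(1\le j\le q).\tag{9}$$
For $j=1$, Lemma 1(c) gives $e_1\le h$. Assume (9) up to some $j<q$. The short step from $z_i$ has length at most $d/\lambda+e_i$, so
$$\|z_{j+1}-z_1\|\le\frac{qd}\lambda+\frac h{1-\bar\omega}+\frac{qAd}{\lambda^2}\le(1+3A)\beta_0\ell\le\frac\ell4 .$$
Thus $[z_j,z_{j+1}]\subset B$, and Lemma 1(d) gives
$$e_{j+1}\le(\omega+C_0e_j+C_0/\lambda)\,e_j+2C_0d/\lambda^2.\tag{10}$$
The factor in parentheses is at most $\bar\omega$, and $\bar\omega A+2C_0=A$. This proves (9). Statements (i) and (ii) follow, with $C_1=\max\{A,6C_0\}$.

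Now let $\omega=0$, and put $b=3C_0(h+d/\lambda)/\lambda$. By (9), (10) and $A\le\lambda$,
$$e_{j+1}\le C_0e_j^2+b\le\max\{2C_0e_j^2,\ 2b\}.$$
Hence $u_j=2C_0e_j$ satisfies $u_{j+1}\le\max\{u_j^2,4C_0b\}$. As $4C_0b\le1$, induction gives $u_q\le\max\{(2C_0h)^{2^{q-1}},4C_0b\}$. This proves (iii).

For (iv), (9) gives $\langle\nabla g(x),x'-x\rangle\le-\frac34td^2$ and $\|x'-x\|\le2\ell\le d$. By Lemma 1(b), $\lambda\|c(x')-c(x)\|\le3C_0d$. Lemma 1(e) and $1/\lambda\le\beta_0t$ then yield
$$g(x')-g(x)\le\big(-\tfrac34+4C_0\beta_0+9C_0^2\beta_0\big)td^2\le-\tfrac12td^2 .\qquad∎$$

### A.3 Proof of Lemma 3

The step from $x_k$ starts with $d(x_k)\le\theta^k$. The total length of the warm-up is thus at most $1/(2\lambda(1-\theta))$. For large $\lambda$, it stays in the ball given by (8) around $x_0$. By Lemma 1(e), a short step of length $\ell$ changes $g$ by at most
$$\big(-2\lambda+C_0+(1+\omega+L_c\zeta)\lambda\big)\ell^2\le0 .$$

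Let the last step go from $z$ to $x$, and write $d,s,\gamma$ for the values at $z$. Since $d\le1$, Lemma 1 gives
$$s(x)\le\omega s+3C_0d/\lambda,\qquad|\gamma(x)-\gamma|\le C_0d/\lambda .$$
If $\omega=0$, the claims follow from $d<2d(x)$.

Otherwise, set $\theta_0=(1-(1-\omega^2)\beta_0^2/4)^{1/2}$ and $\theta=(1+\theta_0)/2$. If $s\ge\beta_0d/2$, then
$$d(x)\le(\gamma^2+\omega^2s^2)^{1/2}+4C_0d/\lambda\le(\theta_0+4C_0/\lambda)d\le\theta d,$$
and the step would not be the last. So $s<\beta_0d/2$. For large $\lambda$ this gives $d(x)\ge\gamma(x)\ge\frac34d$ and $s(x)\le\frac34\beta_0d\le\beta_0d(x)$. ∎

### A.4 Proof of Proposition 4 and Corollary 5

Put $C_2=16C_1$ and
$$\rho(d)=\alpha\min\{d,(d/\lambda)^{1/r}\},\qquad\beta(d)=\rho(d)+C_2/\lambda,$$
so that $t^*d=\rho(d)$. We choose $\alpha$ small and then $\lambda_0$ large, both independently of $q$. We show that every cycle starts at a point of $\mathcal U$ with
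$$0<d\le2,\qquad s\le\beta(d)\,d.\tag{11}$$
Lemma 3 and $\gamma\le1$ give (11) for the first cycle.

Assume (11), and abbreviate $\rho=\rho(d)$ and $\beta=\beta(d)$. The interval (6) is nonempty because $d\le2$. Also $\beta\le2\alpha+C_2/\lambda\le\beta_0$, and
$$\frac q{\beta_0\lambda}\le\frac\alpha2\lambda^{-1/3}\le t\le\alpha\le\beta_0 .$$
So Lemma 2 applies, with $\ell\le\rho$ and $h\le2C_0\rho\beta$. We bound the two terms in its part (iii). The second satisfies
$$C_1(h+d/\lambda)\le(2C_0C_1\alpha+\tfrac1{16})\beta d\le\beta d/8 .$$
With $m=2^{q-1}\ge2$, so that $r=2m-1$, the first term is at most $E=\lambda(4C_0^2\rho\beta)^m$. There are two cases.

- If $\rho\ge C_2/\lambda$, then $\beta\le2\rho$. Since $\lambda\rho^r\le\alpha^rd\le\alpha^md$,
$$E\le(8C_0^2)^m\lambda\rho^r\beta\le(8C_0^2\alpha)^m\beta d\le\beta d/8 .$$
- If $\rho<C_2/\lambda$, then $\lambda\beta\le2C_2$. Since $4C_0^2\rho\beta\le1$ and $\rho^2\le2\alpha^2d$,
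$$E\le16C_0^4\lambda\rho^2\beta^2\le64C_0^4C_2\alpha^2\beta d\le\beta d/8 .$$

Hence the end point $X'$ satisfies $s(X')\le\beta(d)d/4$. The function $\beta(\cdot)$ is increasing, $\beta(d/2)\ge\beta(d)/2$, and $d(X')\ge d/2$. Therefore $s(X')\le\beta(d(X'))\,d(X')$. Also $d(X')\le\gamma(X')+s(X')\le2$. This proves (11) for the next cycle, and Lemma 2(iv) gives the stated decrease.

With $t=t^*$, a cycle that starts with $d>\epsilon$ decreases $g$ by at least
$$\tfrac\alpha2\min\{\epsilon^2,\ \lambda^{-1/r}\epsilon^{1+1/r}\}.$$
The total decrease is at most $\delta$, because $g(X_0)=f(X_0)$ and $g\ge f$. Adding the warm-up gives (7).

For the corollary, $0<R\le\log_2\lambda$, so the chosen $q$ is admissible. It gives $r\ge R+1$, whence $\lambda^{1/r}\epsilon^{-1/r}=\epsilon^{-(R+1)/r}\le\epsilon^{-1}$. ∎

### A.5 Proof of Proposition 6

Let $M=U\,\mathrm{diag}(\sigma_i)V^\top$ be a thin singular value decomposition. Ablin et al. (2023, Section 3.4 and its proof) show that $X^*=-U\,\mathrm{diag}(\sigma_i^*)V^\top$, where $\lambda((\sigma_i^*)^3-\sigma_i^*)=\sigma_i$ and $1\le\sigma_i^*\le1+\sigma_i/(2\lambda)$. Thus $S=\lambda(X^{*\top}X^*-I_p)$ satisfies $M+X^*S=0$ and $S\succeq\frac\sigma2I_p$.

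Put $W=X-X^*$ and $H=X^\top X-X^{*\top}X^*$. Expanding gives
$$v:=g(X)-g(X^*)=\tfrac12\|WS^{1/2}\|^2+\tfrac\lambda4\|H\|^2,\qquad\nabla g(X)=WS+\lambda XH.$$
In particular, $\|W\|^2\le4v/\sigma$.

Suppose $X\in\mathcal U$ and $v\le\sigma/8$. Then $Y=X(X^\top X)^{-1}$ satisfies $\|YW^\top\|_2\le1$. The matrix $Z=W-\frac12YW^\top W$ has $2\,\mathrm{sym}(X^\top Z)=H$ and $\|Z\|\le\frac32\|W\|\le3\sqrt{v/\sigma}$. Moreover,
$$\langle\nabla g(X),Z\rangle=\|WS^{1/2}\|^2-\tfrac12\langle WS^{1/2},YW^\top WS^{1/2}\rangle+\tfrac\lambda2\|H\|^2\ge v .$$
Hence $d\ge\frac13\sqrt{\sigma v}$ and $\|W\|\le6d/\sigma$.

These bounds hold during the warm-up and at the start of every cycle. The warm-up therefore stops or reaches the target within $O(\log(1/(\sigma\epsilon)))$ steps. By Proposition 4, reducing the gap from at most $v$ to at most $v/2$ takes
$$O\Big(\sigma^{-1}+(\lambda/\sigma)^{1/r}(v/\sigma)^{(1-1/r)/2}\Big)$$
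cycles. Sum over $v=2^{-j}\sigma/8$ until $v\le\sigma\epsilon^2/4$. There are $O(\log(1/\epsilon))$ terms, and the second contributions form a geometric series of ratio at most $2^{-1/3}$. ∎

### A.6 Proof of Proposition 7

As in Xiao and Liu (2021), we evaluate $f$ after a Newton–Schulz correction. Put
$$\Delta_k=X_k^\top X_k-I_p,\qquad Y_k=X_k(I_p-\tfrac12\Delta_k),\qquad G_k=\nabla f_{i_k}(X_k).$$
Then $X_{k+1}=Y_k-\eta G_k$ and $Y_k^\top Y_k-I_p=-\frac34\Delta_k^2+\frac14\Delta_k^3$. If $\|\Delta_k\|\le3\eta$ and $\eta\le1/10$, it follows that $\|Y_k\|_2\le1$ and
$$\|\Delta_{k+1}+2\eta\,\mathrm{sym}(Y_k^\top G_k)\|\le10\eta^2 .$$
By induction, $\|\Delta_k\|\le3\eta$ for all $k$. We also obtain $Y_k=X_k+O(\eta)$ and
$$Y_{k+1}=Y_k-\eta\big(G_k-Y_k\,\mathrm{sym}(Y_k^\top G_k)\big)+O(\eta^2).$$
Let $G=\nabla f(X_k)$. For small $\eta$, the segment $[Y_k,Y_{k+1}]$ lies in $\mathcal U$ by (8), so
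$$\mathbb E_{i_k}f(Y_{k+1})\le f(Y_k)-\eta\big(\|G\|^2-\|\mathrm{sym}(Y_k^\top G)\|^2\big)+O(\eta^2).$$
Now
$$\|\mathrm{skew}(GY_k^\top)\|^2+\|\mathrm{sym}(Y_k^\top G)\|^2=\tfrac12\|GY_k^\top\|^2+\tfrac12\|Y_k^\top G\|^2\le\|G\|^2 .$$
Hence
$$\|G\|^2-\|\mathrm{sym}(Y_k^\top G)\|^2\ge\|\mathrm{skew}(GY_k^\top)Y_k\|^2=\|\mathrm{grad}f(X_k)\|^2+O(\eta).$$
Summing over $k$, with $Y_0=X_0$, finishes the proof. ∎

### A.7 Proof of Proposition 8

For large $\lambda$ we have $q/(\beta_0\lambda)\le\beta_0$. By Lemma 3, the first cycle starts with $s\le\beta_0d$. If a cycle starts with this inequality, Lemma 2 and $\bar\omega^{q-1}\le\lambda^{-2}$ give
$$s(x')\le(1+C_1)d/\lambda\le\beta_0d/2\le\beta_0d(x').$$
So the inequality persists, and each cycle decreases $g$ by at least $\beta_0d^2/2$. At most $2\delta/(\beta_0\epsilon^2)$ cycles can start with $d>\epsilon$. ∎

### A.8 Proof of Lemma 9

(i) Let $w=y+\mathrm iz$ and $\varrho=2D/h$. Suppose that $w$ has no root of modulus at most $\varrho$. Factoring $w$ and using $w(0)=1$ gives, for $a\in[0,1]$,
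$$|z(a)|\le|w(a)-1|\le(1+1/\varrho)^D-1\le e^{h/2}-1<h,$$
a contradiction. So $w$ has a root $a^*$ with $|a^*|\le\varrho$. The polynomial $E=y^2+z^2-1$ satisfies $E(a^*)=-1$. The maximum principle for $a^{2D}E(1/a)$ gives $|E(a)|\le\max\{1,|a|\}^{2D}\|E\|_{\mathbb D}$. Thus $1\le\varrho^{2D}\|E\|_{\mathbb D}$.

(ii) For a polynomial $u$ with leading coefficient $u_0$ and roots $\rho_l$, let $\mathfrak m(u)=|u_0|\prod_l\max\{1,|\rho_l|\}$. This quantity is multiplicative. It satisfies $\mathfrak m(v)\ge|v(0)|$ and $\|u\|_{\mathbb D}\le2^{\deg u}\mathfrak m(u)$. By Jensen's formula, $\mathfrak m(uv)\le\|uv\|_{\mathbb D}$. Combining these facts proves the claim. ∎

### A.9 Proof of Proposition 10

**The chain function.** For $\xi\in\mathbb R^T$, let $\mathrm{prog}_\kappa(\xi)$ be the largest $j$ with $|\xi_j|>\kappa$, or $0$ if there is none. We use the smooth function $F:\mathbb R^T\to\mathbb R$ of Carmon et al. (2020). By Arjevani et al. (2023, Lemma 2), it has the following properties.

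- (F1) $\nabla F$ is $152$-Lipschitz, and $|\partial_jF|\le23$ for all $j$.
- (F2) $\partial_jF(\xi)=0$ for $j>\mathrm{prog}_{1/2}(\xi)+1$.
- (F3) If $j=\mathrm{prog}_1(\xi)+1\le T$, then $|\partial_jF(\xi)|>1$.

Also $|F|\le12T$, because $F$ is defined as a sum of $T$ terms, each bounded by $e\sqrt{2\pi e}<12$ (their equations (15) and (16)).

**The instance.** Set
$$\nu=10^3\epsilon,\qquad T=\lfloor\nu^{-2}\rfloor,\qquad m=\max\{1,\lfloor\log_9(R/2)\rfloor\},\qquad P=3^m .$$
Let $a_i=i/(10P^2)$ for $1\le i\le P$, and $a_{P+1}=1$. Then $\sum_{i\le P}a_i\le0.1$ and $\sum_{i\le P+1}a_i^2\le1.01$.

Take $p=T(P+1)$ and $n=2p$. Index the columns by $(j,i)$, where $j\le T$ is the *block* and $i\le P+1$. Give each column its own pair of rows, and call its entries in these rows $y_{ji}$ and $z_{ji}$. In $X_0$, all $y_{ji}$ equal $1$ and all other entries vanish. Define
$$\xi_j(X)=\frac1\nu\sum_ia_iz_{ji},\qquad f_0(X)=\frac{\nu^2}{160}F(\xi(X)),\qquad g_0=f_0+\lambda\mathcal N .$$
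We have $\partial f_0/\partial z_{ji}=a_ib_j$, where $b_j=\frac\nu{160}\partial_jF(\xi)$ and $|b_j|\le\nu/6$. On the whole space, $\nabla f_0$ is $1$-Lipschitz, $\|\nabla f_0\|\le1$ and $|f_0|\le0.1$.

We first prove the bound for runs on $g_0$ that satisfy $\|X_k\|_2\le\lambda^{1/4}$ for all $k\le K$. The last paragraph removes this restriction.

**Reduction to polynomials.** By induction, each column remains supported on its two rows, so $X_k^\top X_k$ is diagonal. Let $b_{j,k}$ be the value of $b_j$ at $X_k$. For the given run and a given block $j$, define real polynomials in $a$ by $y_0=1$, $z_0=0$ and
$$\pi_k=1-\lambda t_k(y_k^2+z_k^2-1),\qquad y_{k+1}=\pi_ky_k,\qquad z_{k+1}=\pi_kz_k-t_kb_{j,k}\,a .\tag{12}$$
The two entries of column $(j,i)$ of $X_k$ are $y_k(a_i)$ and $z_k(a_i)$. At $a=0$ we always have $y_k=\pi_k=1$ and $z_k=0$.

**The run must traverse the chain.** Suppose that $X_K$ is $\epsilon$-critical and $j=\mathrm{prog}_1(\xi(X_K))+1\le T$. Then $|\xi_j|\le1$, and $|b_j|>\nu/160$ by (F3). Since $X_K\in\mathcal U$, each column has squared norm in $[\frac12,\frac32]$. The entries $(y,z)$ of column $(j,P+1)$ therefore satisfy $|z|\le\nu+0.1\sqrt{3/2}<0.14$. In this column, the component of $\nabla g_0$ orthogonal to $(y,z)$ has size
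$$\frac{|b_j|\,|y|}{\sqrt{y^2+z^2}}\ge\frac{|b_j|}2>\epsilon,$$
a contradiction. Hence $\mathrm{prog}_1(\xi(X_K))=T$.

Let $\tau_j\le K$ be the first $k$ with $\mathrm{prog}_{1/2}(\xi(X_k))\ge j$, so that $\tau_0=0$. By (F2), $b_{j,k}=0$ for $k<\tau_{j-1}$. The polynomials of block $j$ therefore equal $(1,0)$ up to and including time $\tau_{j-1}$. It follows that
$$\tau_j>\tau_{j-1},\qquad|\xi_j(X_{\tau_j})|>\tfrac12.\tag{13}$$

**Two links take more than $m$ steps.** Suppose that $\tau_{j+1}-\tau_{j-1}\le m$ for some $1\le j<T$, and write $\tau=\tau_{j+1}$. By (13), $m\ge2$, so $P^2\le R/2$. The first step from $(1,0)$ produces degree at most one, and each later step at most triples this bound. Up to time $\tau$, the polynomials $y_k,z_k$ of blocks $j$ and $j+1$ thus have degree at most $P/3$.

For either block, $y_\tau=\prod_{k<\tau}\pi_k$ is bounded by $\lambda^{1/4}$ at the $P+1$ nodes $0,a_1,\dots,a_P$. These nodes are at least $1/(10P^2)$ apart. Lagrange interpolation gives
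$$\|y_\tau\|_{\mathbb D}\le(P+1)(20P^2)^P\lambda^{1/4}.$$
By Lemma 9(ii), any product $\pi$ of some of the factors $\pi_k$ of this block, with $k<\tau$, satisfies
$$\|\pi\|_{\mathbb D}\le Q:=(80P^2)^P\lambda^{1/4}.\tag{14}$$

Consider a time $k<\tau$ with $b_{j+1,k}\ne0$. By (F2) and the definition of $\tau$, we have $\mathrm{prog}_{1/2}(\xi(X_k))=j$. So $|\xi_j(X_k)|>1/2$, and block $j$ has $|z_k(a_i)|\ge\nu/3$ for some $i$. Lemma 9(i), with $D=P/3$, gives
$$\|y_k^2+z_k^2-1\|_{\mathbb D}\ge(\nu/(2P))^P .$$
Applying (14) to the single factor $\pi_k$ of block $j$, we obtain
$$|t_k|\le\frac{2Q}\lambda\Big(\frac{2P}\nu\Big)^P.\tag{15}$$

Now solve (12) for block $j+1$:
$$z_\tau(a)=-a\sum_{k=\tau_j}^{\tau-1}t_kb_{j+1,k}\prod_{k<l<\tau}\pi_l(a).$$
There are at most $m$ terms, and (15) applies to each nonzero one. Using (14) and $m\le2^P$,
$$|\xi_{j+1}(X_\tau)|\le\frac{1.1}\nu\cdot m\cdot\frac\nu6\cdot\frac{2Q^2}\lambda\Big(\frac{2P}\nu\Big)^P\le\frac1{2\sqrt\lambda}\Big(\frac{26P^5}\epsilon\Big)^P .$$
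Since $\epsilon\le10^{-5}$ and $P\ge3$, we have $26P^5\le\epsilon^{-(P-1)}$. The right side is then at most $\frac12\lambda^{-1/2}\epsilon^{-P^2}\le\frac12$, which contradicts (13).

Consequently,
$$K\ge\tau_T\ge\lfloor T/2\rfloor(m+1)=\Omega\big(\epsilon^{-2}\log(2+R)\big).$$

**Removing the restriction.** Let $\phi$ be smooth, equal to the identity on $(-\infty,\lambda]$, and constant on $[2\lambda,\infty)$. Define $f=\phi(g_0)-\lambda\mathcal N$, so that $g=\phi(g_0)$. On $\mathcal U$ we have $g_0<\lambda$. Hence $f=f_0$ near $\mathcal U$, and Assumption 2 holds with $\delta\le1$.

A run on $g$ is a run on $g_0$ with step sizes $t_k\phi'(g_0(X_k))$. If it reaches $g_0\ge2\lambda$, it stays at that point forever, outside $\mathcal U$. A run that ends at an $\epsilon$-critical point therefore has $\mathcal N(X_k)\le3$ throughout. This gives $\|X_k\|_2\le3\le\lambda^{1/4}$, so the preceding bound applies. ∎

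### A.10 Proof of Proposition 11

Take $\nu,T,F$ as in A.9. Set $P=\lfloor\frac15T\log\lambda\rfloor$ and $a_i=\frac12+\frac i{2P}$ for $0\le i\le P$. For $x=(v,u)\in\mathbb R^T\times\mathbb R^{P+1}$, define
$$c(x)=(\sqrt{a_i}\,u_i)_{i=0}^P,\qquad f(x)=\frac{\nu^2}{160}F(v/\nu)+\frac1{2\sqrt{P+1}}\sum_iu_i,\qquad x_0=0 .$$
Then $JJ^*=\mathrm{diag}(a_i)$, $\nabla f$ is $1$-Lipschitz, and $\|\nabla f\|\le\frac16+\frac12$. On $\mathcal U$ we have $\|u\|\le\sqrt2/4$, so $\delta\le1$. Both assumptions hold.

Suppose that $x_K$ is $\epsilon$-critical with $K\le P$. The recursion for $u$ gives
$$\partial_{u_i}g(x_K)=\frac{\pi(a_i)}{2\sqrt{P+1}},\qquad\pi(a)=\prod_{k<K}(1-2\lambda t_ka).$$
Thus $|\pi(a_i)|\le2^P$ for every $i$. Lagrange interpolation at the imaginary unit gives
$$|\pi(\mathrm i)|\le2^P\sum_{i=0}^P\frac{(4P)^P}{i!\,(P-i)!}=\frac{(16P)^P}{P!}\le44^P .$$
Since $1+2\lambda|t_k|\le2|1-2\lambda t_k\mathrm i|$, we obtain
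$$\prod_{k<K}(1+2\lambda|t_k|)\le88^P.\tag{16}$$

On the other hand, (F3) forces $\mathrm{prog}_1(v/\nu)=T$ at time $K$. Define $\tau_j$ as in A.9, with $\xi=v/\nu$. Between $\tau_{j-1}$ and $\tau_j$, the coordinate $v_j$ moves from $0$ to a modulus above $\nu/2$. Since $|\partial_{v_j}g|\le\nu/6$, the numbers $|t_k|$ sum to at least $3$ over this interval. Each of these $T$ disjoint intervals contributes a factor of at least $\lambda$ to the product in (16). Hence $\lambda^T\le88^P<e^{5P}\le\lambda^T$, a contradiction. So $K>P$. ∎

### A.11 Proof of Proposition 12

Let $W_k=X_{k+1}-X_k$. The function $a\mapsto g(X_k+aW_k)$ is a polynomial of degree at most four. Its coefficient of $a^4$ is $\frac\lambda4\|W_k^\top W_k\|^2\ge\frac\lambda4\|W_k\|_2^4$.

By Chebyshev's theorem, a monic quartic has sup norm at least $2^{-7}$ on $[0,1]$. Since this remains true after adding a constant, its maximum and minimum there differ by at least $2^{-6}$. Monotonicity along the segment therefore gives
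$$g(X_k)-g(X_{k+1})\ge\frac\lambda{256}\|W_k\|_2^4 .$$
Sum over $k$, and use Hölder's inequality in the form $\sum_k\|W_k\|_2^4\ge\|X_K-X_0\|_2^4/K^3$. ∎
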